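\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\DG}{\mathbb{D}_G}
\newcommand{\U}{\mathcal{U}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\pe}{\mathtt{p}}
\newcommand{\rr}{\mathtt{r}}
\newcommand{\map}{\widehat{\theta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ren}{Ren}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
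\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A sharp comparison theorem for the high-dimensional Laplace approximation, with application to Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Katsevich and Spokoiny bounded the total variation (TV) error of the Laplace approximation (LA) by the product of a smoothness constant and an effective dimension $\pe$, both measured in a Euclidean norm of the user's choice. We strengthen their theorem to a two-sided bound on the posterior probability of every event, however rare, in terms of its probability under the LA. The bound is optimal at every probability level, up to an additive constant $3$ in $\sqrt{\pe}$. It needs only a condition on the gradient of the log posterior, and this condition may be posed in an arbitrary seminorm. It yields relative error estimates, as well as TV, Kullback--Leibler and R\'enyi bounds with asymptotically exact constants. In the generalized linear inverse problem of Katsevich and Spokoiny, with $n$ observations and $M$ informative coordinates, we obtain the TV rate $M/\sqrt n$. For Poisson data and Volterra-type operators we show that this rate is exact, that no Euclidean norm in the earlier theorem can give better than $M^{3/2}/\sqrt n$, and we determine how rare an event may be before the LA loses relative accuracy.
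\end{abstract}

\noindent\textbf{AMS 2020 Subject Classification:} 62F15, 62E17, 60E15

\smallskip
\noindent\textbf{Keywords:} Laplace approximation, effective dimension, relative error, Gaussian isoperimetry, Bayesian inverse problems

\section{Introduction}

Posterior distributions in inverse problems are high-dimensional and expensive to sample, and they are often replaced by their Laplace approximation (LA). The approximation is then used to compute credible sets, importance weights, and small probabilities such as that of a field exceeding a safety threshold. Most guarantees for the LA are stated in total variation (TV). A TV bound says nothing about the relative error on an event whose probability is below the bound, and it does not control the variance of importance weights.

Let $\pi_f\propto e^{-f}$ be a posterior on $\R^p$ with mode $\map$, and put $\DG^2=\nabla^2f(\map)$. The LA is $\gamma_f=\mathcal N(\map,\DG^{-2})$. If $n$ is the sample size, early non-asymptotic bounds such as~\cite{HK} are small when $n\gg p^3$. The condition was relaxed to $n\gg p^2$ in~\cite{KGB,Kbvm}, and an effective dimension was introduced in~\cite{Sp}. Katsevich and Spokoiny~\cite{KS} unified these results. For a matrix $\D\succ0$ with $\|\DG^{-1}\D\|=1$, and a set $\U$ on which $\nabla^2f$ stays close to $\DG^2$, they proved
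\begin{equation}\label{eq:KSintro}
\TV(\pi_f,\gamma_f)\lesssim\tau_3(\U,\D)\,\pe(\D)+\pi_f(\U^c)+\gamma_f(\U^c),\qquad \pe(\D)=\Tr(\DG^{-2}\D^2).
\end{equation}
Here $\tau_3$ measures the third derivative of $f$ in the norm $\|\D\cdot\|$, and it typically scales as $n^{-1/2}$. To our knowledge, \eqref{eq:KSintro} is still the best effective-dimension bound for the LA itself.

We prove a stronger conclusion from a weaker hypothesis. We replace $\|\D\cdot\|$ by any seminorm $N\le\|\DG\cdot\|$, and define the effective dimension $\pe(N)$ as the mean of $N(\theta-\map)^2$ under the LA. Roughly, we assume that on $\U$ the gradient of $f$ differs from its linearization by at most $\tau N^2/2$. Let $\Phi$ be the standard normal distribution function. After both measures are conditioned on $\U$, every event $E$ satisfies
\begin{equation}\label{eq:intro}
\bigl|\Phi^{-1}(\pi_f(E))-z\bigr|\le\bigl(1+o(1)\bigr)\,\frac\tau2\Bigl(\sqrt{\pe(N)}+|z|\Bigr)^2,\qquad z=\Phi^{-1}(\gamma_f(E)).
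\end{equation}
The $o(1)$ term is explicit and uniform in $E$. It vanishes when $\pe(N)\to\infty$ and $\tau\sqrt{\pe(N)}\to0$. Inequality \eqref{eq:intro} is derived from a comparison of the pair $(\pi_f,\gamma_f)$ with a single pair of distributions on the real line.

Our contributions are as follows.
\begin{enumerate}
\item We compare $\pi_f$ with $\gamma_f$ at all probability levels (Theorem~\ref{thm:main}). The comparison implies \eqref{eq:KSintro}, as well as bounds on relative errors, R\'enyi divergences and posterior concentration. It is informative as long as $\tau\sqrt{\pe}$ is small, whereas \eqref{eq:KSintro} needs $\tau\pe$ to be small.
\item We show that the comparison is optimal up to an additive constant $3$ in $\sqrt{\pe}$ (Proposition~\ref{prop:sharp}). In the class of~\cite{KS}, when $\pe\to\infty$ and $\tau_3\pe\to\kappa$, the worst-case TV error tends to exactly $2\Phi(\kappa/4)-1$ (Proposition~\ref{prop:KSsharp}).
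\item We show that non-Euclidean seminorms can improve \eqref{eq:KSintro} by a power of $n$, even after $\D$ has been optimized (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\end{enumerate}

\subsection{Application to an inverse problem}

In the model of~\cite{KS}, one observes $n$ independent exponential family variables with natural parameters $(\calR q^*)(j/n)$. The operator $\calR$ has singular values of order $k^{-\beta}$, and the first $p$ coefficients of $q^*$ receive independent Gaussian priors with variances $k^{-2\gamma}$. The data dominate the prior in about $M=p\wedge\lfloor n^{1/(2\beta+2\gamma)}\rfloor$ coordinates.

We take $N$ to be an $\ell^4$ norm of the vector of natural parameters. Its effective dimension is at most of order $\sqrt M$, while that of the matrix chosen in~\cite{KS} is of order $M$. The left side of \eqref{eq:intro} is then at most of order $(M+\sqrt M z^2)/\sqrt n$. For Poisson data and the Volterra-type operators of~\cite{KS}, we prove a matching lower bound. For large $p$ the exact TV rate is $n^{-\gamma/(2+2\gamma)}$ for every $\gamma>0$. The bound in~\cite{KS} is polynomially larger and requires $\gamma>1$.

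\subsection{Related work}

The leading term of the TV error is identified in~\cite{Kskew} under a fourth derivative condition, and this gives lower bounds in some models. Pitt~\cite{Pitt} proves a Gaussian limit for $\log(\pi_f/\gamma_f)$ when $p=O(\sqrt n)$, under conditions on the cubic Taylor term and its remainder. The examples in Proposition~\ref{prop:KSsharp} have a limit of this type.

Several recent papers gain accuracy by changing the approximation. Peiretti and Kasprzak~\cite{PK} give effective-dimension bounds for skew-symmetric approximations, including R\'enyi divergences of order below one, assuming four derivatives and local strong convexity. In the inverse problem, they use the bound of~\cite{KS} as the benchmark for the LA. Higher-order expansions and transport maps are constructed in~\cite{KK26}, and expansions of rare event probabilities for sets with smooth boundary in~\cite{KK25}. Our results concern the uncorrected LA and hold for all Borel sets.

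The closest work in method comes from differential privacy. There, two measures are compared on the scale $\Phi^{-1}$ through the trade-off functions of Dong, Roth and Su~\cite{DRS}. Gopi, Lee and Liu~\cite[Theorem~4.1]{GLL} used Gaussian isoperimetry and the Neyman--Pearson lemma to show that two strongly log-concave densities with a Lipschitz log ratio are no easier to distinguish than two shifted Gaussians. We follow their outline. Section~\ref{sec:compare} explains what has to be added.

\subsection*{Organization}
Section~\ref{sec:general} contains the general results and the proof of the comparison theorem. Section~\ref{sec:inv} treats the inverse problem. The remaining proofs are in the appendices.

\subsection*{Notation}
We write $\varphi=\Phi'$, and $Z$ denotes a standard normal variable or vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The measure $\mu$ conditioned on $\U$ is $\mu|_\U$. The R\'enyi divergence of order $q>1$ is $\Ren_q(\mu\|\nu)=(q-1)^{-1}\log\int(d\mu/d\nu)^qd\nu$, and $\Ren_1=\KL$.

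\section{Main results in the general setting}\label{sec:general}

We state the hypothesis in Section~\ref{sec:setup} and the comparison theorem in Section~\ref{sec:accuracy}. Section~\ref{sec:conc} removes the conditioning on $\U$ for convex $f$. Section~\ref{sec:compare} relates the results to earlier bounds, and Section~\ref{sec:proof} proves the comparison theorem.

\subsection{Set-up}\label{sec:setup}

Let $f:\R^p\to\R$ be locally Lipschitz, with $e^{-f}$ integrable. Suppose $f$ has a unique global minimizer $\map$, at which it has a second-order Taylor expansion with Hessian $\DG^2\succ0$.

\begin{definition}[Effective dimension of a seminorm]
A nonzero seminorm $N$ on $\R^p$ is admissible if $N(u)\le\|\DG u\|$ for all $u$. Its effective dimension is $\pe(N)=\E\,N(\DG^{-1}Z)^2$.
\end{definition}

If $N=\|\D\cdot\|$ and $\|\DG^{-1}\D\|=1$, then $\pe(N)=\pe(\D)$. For a general norm, scaled to be as large as admissibility allows, $\pe(N)$ is comparable to the critical dimension in Milman's form of Dvoretzky's theorem~\cite{Mil}.

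For $\tau>0$ and $0<\omega<1$, let
\[
H(s)=\int_0^s\min(\tau t,\omega)\,dt,\qquad s\ge0.
\]
Thus $H(s)=\tau s^2/2$ for $s\le\omega/\tau$, and $H$ is affine with slope $\omega$ afterwards.

\begin{assumption}\label{ass:main}
The set $\U$ is convex with $\gamma_f(\U)\ge1/2$, the seminorm $N$ is admissible, and for almost every $\map+u\in\U$,
\begin{equation}\label{eq:grad}
\bigl\|\DG^{-1}\bigl(\nabla f(\map+u)-\DG^2u\bigr)\bigr\|\le H(N(u)).
\end{equation}
\end{assumption}

The hypotheses of~\cite{KS} involve $W(\theta)=\|\D^{-1}(\nabla^2f(\theta)-\DG^2)\D^{-1}\|$, through the quantities
\[
\omega_3(\U,\D)=\sup_{\theta\in\U}W(\theta),\qquad \tau_3(\U,\D)=\sup_{\theta\in\U}\frac{W(\theta)}{\|\D(\theta-\map)\|}.
\]

\begin{lemma}\label{lem:KS}
Let $f\in C^2$, let $\U\ni\map$ be convex, and let $\|\DG^{-1}\D\|=1$. Then \eqref{eq:grad} holds with $N=\|\D\cdot\|$ whenever $\tau\ge\tau_3(\U,\D)$ and $\omega\ge\omega_3(\U,\D)$.
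\end{lemma}
\begin{proof}
We have $\nabla f(\map+u)-\DG^2u=\int_0^1(\nabla^2f(\map+tu)-\DG^2)u\,dt$ and $\|\DG^{-1}v\|\le\|\D^{-1}v\|$. So the left side of \eqref{eq:grad} is at most $\int_0^1\min(\tau t\|\D u\|,\omega)\|\D u\|\,dt=H(\|\D u\|)$.
\end{proof}

The condition $\omega_3<1$ of~\cite{KS} makes $f$ strongly convex on $\U$. Condition \eqref{eq:grad} does not. For example, it tolerates a perturbation $\eps K^{-1}\sin(K\theta_1)$, cut off near the mode, whose gradient has size $\eps$ and whose Hessian has size $\eps K$.

We measure accuracy at the probability level $\Phi(z)$ by
\[
\Err(\mu,\nu;z)=\sup\bigl\{|\Phi^{-1}(\mu(E))-z|\ :\ E\text{ Borel},\ \nu(E)=\Phi(z)\bigr\}.
\]
Passing to complements shows that $\Err$ is even in $z$.

\subsection{Accuracy of the LA at all probability levels}\label{sec:accuracy}

For $a\ge0$, define
\[
J_a(z)=\int_0^zH(a+|y|)\,dy,\qquad F_a(z)=\frac{\int_{-\infty}^ze^{J_a(y)}\varphi(y)\,dy}{\int_{\R}e^{J_a(y)}\varphi(y)\,dy}.
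\]
The integrals converge because $\omega<1$. We first give the strongest form of the result, and then simplify it.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold, and put $a=\sqrt{\pe(N)}+2$. Then for every $z\in\R$ and every Borel set $E$ with $\gamma_f|_\U(E)=\Phi(z)$,
\[
F_a(z)\le\pi_f|_\U(E)\le1-F_a(-z).
\]
\end{theorem}

The only possible improvement is in the additive constant in $a$.

\begin{proposition}\label{prop:sharp}
Fix $\tau>0$, $0<\omega<1$ and $\bar\pe>1$, and put $a=\sqrt{\bar\pe}-1$. There is a sequence of functions $f$ satisfying Assumption~\ref{ass:main} with $\map=0$, $\DG=I_p$, $\U=\R^p$ and $\pe(N)\le\bar\pe$, along which $\pi_f(\theta_1\le z)\to F_a(z)$ for every $z\in\R$.
\end{proposition}

Hence, among all posteriors satisfying Assumption~\ref{ass:main} with $\pe(N)\le\bar\pe$, the infimum of $\pi_f|_\U(E)$ at level $\Phi(z)$ lies between $F_{\sqrt{\bar\pe}+2}(z)$ and $F_{\sqrt{\bar\pe}-1}(z)$. This holds for all values of $\tau,\omega,\bar\pe$ and $z$.

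To make the theorem explicit, let $A=\sqrt{\pe(N)}+3+(1-\omega)^{-1}$. When $2\tau A\le1$, define
\begin{equation}\label{eq:defs}
\rr=\frac{2A}{1+\sqrt{1-2\tau A}},\qquad \Delta(z)=\frac\tau2\max(\rr,A+|z|)^2.
\end{equation}
The radius $\rr$ is the smaller root of $\rr=A+\tau\rr^2/2$. It lies in $[A,2A]$, and $\rr/A\to1$ as $\tau A\to0$.

\begin{corollary}\label{cor:main}
Let Assumption~\ref{ass:main} hold, with $2\tau A\le1$. Then
\begin{align}
\Err(\pi_f|_\U,\gamma_f|_\U;z)&\le\Delta(z)\qquad\text{for all }z\in\R,\label{eq:probit}\\
\TV(\pi_f,\gamma_f)&\le2\Phi(\tau\rr^2/4)-1+\pi_f(\U^c)+\gamma_f(\U^c).\label{eq:TV}
\end{align}
Next, let $q\ge1$ satisfy $q\omega\le1/2$. Suppose that $2\tau A\le1$ still holds when $(\tau,\omega)$ is replaced by $(q\tau,q\omega)$, and let $\rr_q$ be the resulting radius. Then
\begin{equation}\label{eq:div}
\KL(\gamma_f|_\U\,\|\,\pi_f|_\U)\le\frac{\tau^2(\rr+4)^4}{8},\qquad
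\Ren_q(\pi_f|_\U\,\|\,\gamma_f|_\U)\le\frac{q\,\tau^2(\rr_q+4)^4}{8}.
\end{equation}
\end{corollary}

Proposition~\ref{prop:sharp} and Corollary~\ref{cor:main} are proved in Appendix~\ref{app:general}. Since $(\log\Phi)'(y)\le1+|y|$, we have
\begin{equation}\label{eq:logPhi}
|\log\Phi(w)-\log\Phi(z)|\le\bigl(1+\max(|z|,|w|)\bigr)\,|w-z|,
\end{equation}
so \eqref{eq:probit} is a relative error bound. The case $q=2$ of \eqref{eq:div} bounds the second moment of the importance weights when $\gamma_f|_\U$ is the proposal and $\pi_f|_\U$ is the target.

\subsection{Concentration}\label{sec:conc}

No local condition can control $\pi_f(\U^c)$, since $f$ may have other wells. For convex $f$, the local comparison also controls the tail. Let $\U_{1/3}=\map+(\U-\map)/3$.

\begin{theorem}\label{thm:conc}
Let Assumption~\ref{ass:main} hold, with $2\tau A\le1$. Suppose $f$ is convex and $\U$ is symmetric about $\map$. Let $t\ge4$ satisfy $\gamma_f(\U_{1/3})\ge\Phi(t)$ and $\Delta(t)\le t/4$. Then $\pi_f(\U^c)$ and $\gamma_f(\U^c)$ are at most $e^{-t^2/2}$, and
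\[
\Err(\pi_f,\gamma_f;z)\le\Delta(|z|+1)+6e^{-t^2/5},\qquad |z|\le t/4.
\]
\end{theorem}

The proof is in Appendix~\ref{app:general}.

\begin{remark}[Radius of concentration]
Take $\omega=1/2$ and $\U=\{N(\theta-\map)\le1/(2\tau)\}$, and suppose $\tau A\le1/24$. The median of $N(\theta-\map)$ under $\gamma_f$ is at most $\sqrt{\pe}+1$, where $\pe=\pe(N)$. By Gaussian concentration, Theorem~\ref{thm:conc} applies with $t=1/(12\tau)$ and gives
\[
\pi_f\bigl(N(\theta-\map)>\sqrt{\pe}+1+z\bigr)\le\Phi\bigl(-z+\Delta(z+1)+6e^{-t^2/5}\bigr),\qquad0\le z\le t/4.
\]
If $\pe\to\infty$ and $\tau\sqrt{\pe}\to0$, the posterior therefore concentrates within radius $(1+o(1))\sqrt{\pe}$, even when $\tau\pe\to\infty$. The radius in~\cite[Theorem~2.3]{KS} is $3\sqrt{\pe}$. That theorem assumes more than convexity globally, though locally it uses only the values of $f$.
\end{remark}

\subsection{Comparison to prior work}\label{sec:compare}

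With the normalization $\|\DG^{-1}\D\|=1$, Theorem~2.5 of~\cite{KS} states that if $\omega_3<1$, then
\begin{equation}\label{eq:KS}
\TV(\pi_f,\gamma_f)\le\frac{\tau_3\,(\pe(\D)+1)}{4\sqrt{(1-\omega_3)\gamma_f(\U)}}+\pi_f(\U^c)+\gamma_f(\U^c).
\end{equation}
Convexity of $\U$ is not listed in that statement, but its proof uses it. The form \eqref{eq:KSintro} is the case $\omega_3\le1/2$, $\gamma_f(\U)\ge1/2$.

To recover \eqref{eq:KSintro}, apply Lemma~\ref{lem:KS} with $\omega=1/2$, so that $A\le6\sqrt{\pe(\D)}$. If $2\tau_3A\le1$, use \eqref{eq:TV}. Otherwise $\tau_3\pe(\D)>1/12$ and there is nothing to prove. For small $\pe(\D)$, the numerical constant in \eqref{eq:KS} is better than ours.

Now let $\pe(\D)\to\infty$ and $\tau_3\pe(\D)\to\kappa$, with $\omega_3$ bounded away from one and with vanishing tails. The right side of \eqref{eq:KS} is asymptotically at least $\kappa/4$, and is uninformative for $\kappa\ge4$. The right side of \eqref{eq:TV} tends to $2\Phi(\kappa/4)-1$, which is smaller than both $\kappa/4$ and $1$. This limit is attained, whatever the matrices are.

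\begin{proposition}\label{prop:KSsharp}
Fix $\kappa>0$ and any sequence of pairs $(\DG,\D)$ with $\|\DG^{-1}\D\|=1$ and $\pe(\D)\to\infty$. Let $\U=\{\|\D(\theta-\map)\|\le2\sqrt{\pe(\D)}\}$. For all but finitely many terms of the sequence there is a smooth, strongly convex $f$ with $\nabla^2f(\map)=\DG^2$ and $\tau_3(\U,\D)\pe(\D)=\kappa$, such that $\omega_3(\U,\D)$, $\pi_f(\U^c)$ and $\gamma_f(\U^c)$ tend to zero and
\[
\TV(\pi_f,\gamma_f)\to2\Phi(\kappa/4)-1.
\]
The two divergences in \eqref{eq:div} tend to $\kappa^2/8$ and $q\kappa^2/8$, which are the limits of their bounds.
\end{proposition}

The proof is in Appendix~\ref{app:general}. In particular, the order $\tau_3\pe(\D)$ cannot be lowered by any bound that depends only on the quantities in \eqref{eq:KS}. Better rates need a finer description of $f$, such as the one a general seminorm provides.

\paragraph{Proof comparison.}
The proofs in~\cite{KGB,Kbvm,KS} apply a logarithmic Sobolev inequality to $\pi_f|_\U$, which is why they need strong convexity. We use only the isoperimetry of the Gaussian. As in~\cite{GLL}, we bound the quantiles of the log density ratio and finish with the Neyman--Pearson lemma. Control of a Gaussian quantile function by a gradient goes back to Ehrhard~\cite{Ehr}.

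The theorem of~\cite{GLL} involves the largest value of the gradient on $\U$. In our setting this grows with $\U$, and it is infinite in Proposition~\ref{prop:sharp}. The new step is Lemma~\ref{lem:key}. It applies isoperimetry inside every ball of $N$ and integrates over the radius. This shows that at level $\Phi(z)$, the gradient bound need only be evaluated at radius $\sqrt{\pe(N)}+2+|z|$, however large $\U$ is.

\subsection{Proof of the comparison theorem}\label{sec:proof}

After an affine change of variables, $\map=0$ and $\DG=I_p$, so that $\gamma_f$ is standard Gaussian and $N$ is $1$-Lipschitz. The boundary of a convex set is null, so we may take $\U$ open. Put
\[
\nu=\gamma_f|_\U,\qquad\mu=\pi_f|_\U,\qquad\xi(x)=\|x\|^2/2-f(x).
\]
Then $d\mu/d\nu\propto e^\xi$, and $\|\nabla\xi\|\le H(N)$ almost everywhere on $\U$.

Let $\calI=\varphi\circ\Phi^{-1}$. This function is concave on $[0,1]$, symmetric about $1/2$, and zero at the endpoints. For every nonempty open convex $K$ and every Lipschitz $g:K\to[0,1]$,
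\begin{equation}\label{eq:bobkov}
\calI\Bigl(\int g\,d\gamma_f|_K\Bigr)\le\int\bigl(\calI(g)+\|\nabla g\|\bigr)\,d\gamma_f|_K.
\end{equation}
For $K=\R^p$ this is a weak form of Bobkov's inequality~\cite{Bob}. It extends to $K$ because $\gamma_f|_K$ is a $1$-Lipschitz image of $\gamma_f$~\cite{Caf}; see also~\cite{BL}.

\begin{lemma}\label{lem:key}
Let $P(t)=\nu(\xi\le t)$ and $Q(z)=\inf\{t:P(t)\ge\Phi(z)\}$. With $a=\sqrt{\pe(N)}+2$, the function $J_a-Q$ is nondecreasing on $\R$.
\end{lemma}

\begin{proof}
Fix $t$ with $0<P(t)<1$, and put $z=\Phi^{-1}(P(t))$ and $\delta=\Phi(-|z|)$. For $s>0$, let $K_s=\U\cap\{N<s\}$ and $b_s=1-\nu(K_s)$. Let $N^*$ be a random variable with
\[
\PP(N^*\ge s)=\min(1,b_s/\delta).
\]
Its law is the top $\delta$-fraction of the law of $N$ under $\nu$.

\emph{Step 1: the level set inside $K_s$.} Suppose $b_s<\delta$. Both $\{\xi\le t\}$ and $\{\xi>t\}$ have $\nu$-measure at least $\delta$. So both have conditional probability at least $y=(\delta-b_s)/(1-b_s)$ given $K_s$. Since $y\le\delta\le1/2$, the symmetry and concavity of $\calI$ give
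\begin{equation}\label{eq:step1}
\nu(K_s)\,\calI\bigl(\nu(\xi>t\mid K_s)\bigr)\ge(1-b_s)\,\calI(y)\ge(1-b_s)\frac y\delta\,\calI(\delta)=\varphi(z)\,\PP(N^*<s).
\end{equation}

\emph{Step 2: isoperimetry in $K_s$.} For $h>0$, let $B_h=\{t<\xi<t+h\}$ and $g_h=\min(1,(\xi-t)_+/h)$. The function $g_h$ is Lipschitz on the convex set $K_s$, because its gradient is bounded there. Outside $B_h$, both $\calI(g_h)$ and $\nabla g_h$ vanish almost everywhere. On $B_h$ we have $\|\nabla g_h\|\le H(N)/h$ almost everywhere. As $h\downarrow0$, $\nu(B_h)\to0$ and $g_h\to\mathbf 1\{\xi>t\}$. Therefore \eqref{eq:bobkov} and \eqref{eq:step1} imply
\begin{equation}\label{eq:step2}
\liminf_{h\downarrow0}m_h(s)\ge\varphi(z)\,\PP(N^*<s),\qquad m_h(s):=\frac1h\int_{B_h\cap K_s}H(N)\,d\nu.
\end{equation}
If $b_s\ge\delta$, the right side is zero, so \eqref{eq:step2} holds for all $s>0$.

\emph{Step 3: integration over $s$.} Let $k=H'/H^2$, so that $\int_y^\infty k(s)\,ds=1/H(y)$ for $y>0$. Since $N>0$ almost everywhere, Fubini's theorem gives $\int_0^\infty m_h(s)k(s)\,ds=\nu(B_h)/h$. By Fatou's lemma,
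\begin{equation}\label{eq:step3}
\liminf_{h\downarrow0}\frac{P(t+h)-P(t)}h\ge\varphi(z)\int_0^\infty\PP(N^*<s)k(s)\,ds=\varphi(z)\,\E\frac1{H(N^*)}\ge\frac{\varphi(z)}{H(\E N^*)}.
\end{equation}
The last step is Jensen's inequality. Indeed, $1/H$ is $C^1$ and is convex on each of $(0,\omega/\tau]$ and $[\omega/\tau,\infty)$.

\emph{Step 4: the mean of $N^*$.} Since $\gamma_f(\U)\ge1/2$, we have $\PP(N^*\ge s)\le(2/\delta)\gamma_f(N\ge s)$. Gaussian concentration then gives, for $\lambda>0$,
\[
e^{\lambda\E N^*}\le\E e^{\lambda N^*}\le\frac2\delta\exp\Bigl(\lambda\sqrt{\pe(N)}+\lambda^2/2\Bigr).
\]
Optimizing over $\lambda$ yields $\E N^*\le\sqrt{\pe(N)}+\sqrt{2\log(2/\delta)}$. By Jensen's inequality,
\[
\delta=e^{-z^2/2}\int_0^\infty e^{-|z|y}\varphi(y)\,dy\ge\tfrac12e^{-z^2/2-|z|}.
\]
Hence $2\log(2/\delta)\le2\log4+z^2+2|z|\le(|z|+2)^2$, and $\E N^*\le a+|z|$.

\emph{Step 5: conclusion.} By \eqref{eq:step3} and Step~4, the nondecreasing function $t\mapsto J_a(\Phi^{-1}(P(t)))$ has derivative at least one almost everywhere on the interval $\{0<P<1\}$. The increment of a nondecreasing function is at least the integral of its derivative. Now let $z_1<z_2$ and $Q(z_1)\le t_1<t_2<Q(z_2)$. Then $\Phi(z_1)\le P(t_1)\le P(t_2)<\Phi(z_2)$, so $t_2-t_1\le J_a(z_2)-J_a(z_1)$. It follows that $Q(z_2)-Q(z_1)\le J_a(z_2)-J_a(z_1)$.
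\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under $\nu$, the variable $\xi$ has the law of $Q(Z)$. Let $\nu(E)=\Phi(z)$ and $c=\exp(Q(z)-J_a(z))$. Among sets of a given measure, the integral of $e^\xi$ is smallest on a sublevel set of $\xi$. Together with Lemma~\ref{lem:key}, this gives
\begin{equation}\label{eq:NP}
\int_Ee^\xi d\nu\ge\int_{-\infty}^ze^Q\varphi\ge c\int_{-\infty}^ze^{J_a}\varphi,\qquad
\int_{E^c}e^\xi d\nu\le\int_z^\infty e^Q\varphi\le c\int_z^\infty e^{J_a}\varphi.
\end{equation}
Dividing the two inequalities shows that $\mu(E)\ge F_a(z)$. The upper bound is the lower bound applied to $E^c$.
\end{proof}

\section{Application to a generalized linear inverse problem}\label{sec:inv}

Section~\ref{sec:invsetup} recalls the model and Section~\ref{sec:invresults} states the rates. Section~\ref{sec:choice} describes the seminorm and proves the upper bound. The lower bounds are proved in Appendix~\ref{app:inv}. Constants in $\lesssim$ and $\asymp$, and those denoted $c,C$, may depend on the model but not on $n$, $p$ or $z$.

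\subsection{Set-up}\label{sec:invsetup}

Let $\calR$ be a compact operator on $L^2[0,1]$. Let $\phi_k$ be orthonormal eigenfunctions of $\calR^\top\calR$, with nonincreasing eigenvalues $\lambda_k\asymp k^{-2\beta}$. Put $\psi_k=\calR\phi_k/\sqrt{\lambda_k}$ and $q_\theta=\sum_{k\le p}\theta_k\phi_k$. Let $R$ be the $n\times p$ matrix whose rows satisfy $R_j^\top\theta=(\calR q_\theta)(j/n)$.

The observations $Y_j$ come from an exponential family whose log partition function $h$ is smooth on $\R$, with $h''>0$. The Poisson case is $h(s)=e^s$. The prior is $\mathcal N(0,G^{-2})$, where $G^2=\diag(k^{2\gamma})$ and $\gamma\ge0$. Thus
\[
f(\theta)=\sum_{j=1}^n\bigl[h(R_j^\top\theta)-Y_jR_j^\top\theta\bigr]+\tfrac12\|G\theta\|^2,\qquad
\DG^2=\sum_{j=1}^nw_jR_jR_j^\top+G^2,
\]
where $w_j=h''(R_j^\top\map)$. We write $m=n^{1/(2\beta+2\gamma)}$ and $M=\lfloor m\rfloor\wedge p$.

\begin{assumption}\label{ass:inv}
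\textup{(a)} $\sup_k\|\psi_k\|_\infty\lesssim1$. \textup{(b)} $\|\calR q_{\map}\|_\infty\lesssim1$. \textup{(c)} For all $u\in\R^p$, $n\|\calR q_u\|_{L^2}^2\lesssim\|Ru\|^2+\|Gu\|^2$.
\end{assumption}

Parts (a) and (b) are Assumptions~3.1 and~3.6 of~\cite{KS}. As there, we treat the data as fixed and take (b) as given. Part (c) replaces their near-orthogonality assumption, which bounds $\bigl|\|Ru\|^2-n\|\calR q_u\|_{L^2}^2\bigr|$ by a multiple of $\sum_kk^{\lambda-2\beta}u_k^2$. That assumption implies (c) in the range $\lambda\le2\beta+2\gamma$ where they use it.

We say that $\calR$ is of \emph{Volterra type} if $g=\calR q$ is the solution of
\[
\mathsf a\,g'+\mathsf b\,g=q,\qquad g(0)=0,
\]
where $\mathsf a\in C^2[0,1]$ is positive and $\mathsf b\in C^1[0,1]$. By~\cite[Proposition~3.4]{KS}, such an operator has $\beta=1$ and satisfies (a). It is injective, so the $\phi_k$ form a basis of $L^2[0,1]$.

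\begin{lemma}\label{lem:volterra}
If $\calR$ is of Volterra type, then $\bigl|\|Ru\|-\sqrt n\,\|\calR q_u\|_{L^2}\bigr|\lesssim\|u\|/\sqrt n$. In particular, \textup{(c)} holds for every $\gamma\ge0$.
\end{lemma}
\begin{proof}
For $g\in H^1[0,1]$, let $\bar g$ equal $g(j/n)$ on $((j-1)/n,j/n]$. Cauchy--Schwarz on each interval gives $\|g-\bar g\|_{L^2}\le\|g'\|_{L^2}/n$, and so
\begin{equation}\label{eq:disc}
\Bigl|\Bigl(\sum_jg(j/n)^2\Bigr)^{1/2}-\sqrt n\,\|g\|_{L^2}\Bigr|\le\|g'\|_{L^2}/\sqrt n.
\end{equation}
The differential equation gives $\|(\calR q)'\|_{L^2}\lesssim\|q\|_{L^2}$. Finally, $\|q_u\|_{L^2}=\|u\|\le\|Gu\|$.
\end{proof}

\subsection{Exact rates and comparison to prior work}\label{sec:invresults}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:inv} hold, with $2\beta+2\gamma>3/2$. There is $c>0$ such that for all large $n$ and all $p$,
\begin{equation}\label{eq:rates}
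\TV(\pi_f,\gamma_f)\lesssim\frac M{\sqrt n},\qquad
\Err(\pi_f,\gamma_f;z)\lesssim\frac{M+\sqrt M\,z^2}{\sqrt n}\quad\text{for }|z|\le c\sqrt{n/M}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\calR$ be of Volterra type, let $h(s)=e^s$ and $\gamma>0$, and let Assumption~\ref{ass:inv}\textup{(b)} hold. For all large $n$ and all $p$, both estimates in \eqref{eq:rates} hold with $\asymp$, after decreasing $c$ if necessary. Moreover, for every $\D\succ0$ with $\|\DG^{-1}\D\|=1$ and every neighborhood $\U$ of $\map$,
\begin{equation}\label{eq:noD}
\tau_3(\U,\D)\,\pe(\D)\gtrsim\frac{M^{3/2}}{\sqrt n},
\end{equation}
with a constant independent of $\D$ and $\U$.
\end{theorem}

Corollary~3.8 of~\cite{KS} gives a TV bound of order $M\sqrt{m_0^*\wedge p}/\sqrt n$, where $m_0^*\asymp n^{1/(2\beta+2\gamma-1)}$. Theorem~\ref{thm:upper} removes the factor $\sqrt{m_0^*\wedge p}$. By \eqref{eq:noD}, a loss of at least $\sqrt M$ would remain with any other choice of $\D$. Table~\ref{tab} summarizes the comparison.

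\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & Rate & Range & Case $\gamma=2$\\
\hline
Bound of~\cite{KS} & $m\sqrt{m_0^*}/\sqrt n$ & $\gamma>1$ & $n^{-7/30}$\\
Lower bound on \eqref{eq:KSintro} over all $\D$ & $m^{3/2}/\sqrt n$ & $\gamma>0$ & $n^{-1/4}$\\
Exact TV error & $m/\sqrt n$ & $\gamma>0$ & $n^{-1/3}$
\end{tabular}
\caption{Poisson data, an operator of Volterra type, and $p\ge m_0^*$.}
\label{tab}
\end{table}

The dependence on $z$ in \eqref{eq:rates} determines which rare events the LA estimates correctly.

\begin{corollary}\label{cor:rare}
In the setting of Theorem~\ref{thm:lower}, let $L=L_n\ge1$. Then
\[
\sup_{E:\ \gamma_f(E)\ge e^{-L}}\Bigl|\frac{\pi_f(E)}{\gamma_f(E)}-1\Bigr|\to0
\quad\Longleftrightarrow\quad
L=o\Bigl(\min\Bigl\{\frac n{M^2},\Bigl(\frac nM\Bigr)^{1/3}\Bigr\}\Bigr).
\]
The implication from right to left holds under the assumptions of Theorem~\ref{thm:upper}.
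\end{corollary}

\subsection{The choice of $N$}\label{sec:choice}

The nonlinear part of $\nabla f$ depends on the squares of the $R_j^\top u$. Its size is therefore governed by $\|Ru\|_4^2$, and we use this seminorm directly.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\sigma=\sqrt{M/n}$ and $v_j=\DG^{-1}R_j$. By (b), $w_j\asymp1$, so $\|\DG u\|^2\asymp\|Ru\|^2+\|Gu\|^2$. As in~\cite{KS}, Cauchy--Schwarz with (a) and (c) gives
\[
\|Ru\|_\infty\lesssim\sum_{k\le p}|u_k|k^{-\beta}\le\Bigl(\sum_{k\le p}\frac1{n+k^{2\beta+2\gamma}}\Bigr)^{1/2}\Bigl(\sum_{k\le p}(nk^{-2\beta}+k^{2\gamma})u_k^2\Bigr)^{1/2}\lesssim\sigma\|\DG u\|.
\]
Equivalently,
\begin{equation}\label{eq:lev}
\max_j\|v_j\|\lesssim\sigma.
\end{equation}
It follows that $\|Ru\|_4^4\le\|Ru\|_\infty^2\|Ru\|^2\lesssim\sigma^2\|\DG u\|^4$. Also $R\ne0$ for large $n$, by (c). Hence, for a small constant $c_0$,
\[
N(u)=c_0\,\sigma^{-1/2}\|Ru\|_4
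\]
is admissible, and
\[
\pe(N)\le c_0^2\,\sigma^{-1}\Bigl(3\sum_j\|v_j\|^4\Bigr)^{1/2}\lesssim\sigma\sqrt n=\sqrt M.
\]

Next, $\nabla f(\map+u)-\DG^2u=R^\top d$, where
\[
d_j=h'(R_j^\top\map+R_j^\top u)-h'(R_j^\top\map)-w_jR_j^\top u.
\]
If $\|Ru\|_\infty\le1$, then $|d_j|\lesssim(R_j^\top u)^2$ by (b). Since $\|\DG^{-1}R^\top\|\lesssim1$, the left side of \eqref{eq:grad} is then at most $\tau N(u)^2/2$, with $\tau=C\sigma$. So \eqref{eq:grad} holds with $\omega=1/2$ on the symmetric convex set
\[
\U=\map+\{u:\|Ru\|_\infty\le1,\ N(u)\le1/(2\tau)\}.
\]

Because $2\beta+2\gamma>3/2$, we have $\tau A\lesssim M^{3/4}/\sqrt n\to0$ and $\sigma^{-2}\ge n^{1/3}$. A union bound and Gaussian concentration give, for large $n$,
\[
\gamma_f(\U_{1/3}^c)\le2n\,e^{-c/\sigma^2}+\exp\Bigl(-\tfrac12\bigl(\tfrac1{6\tau}-\sqrt{\pe(N)}\bigr)^2\Bigr)\le e^{-c'/\sigma^2}.
\]
In particular, Assumption~\ref{ass:main} holds. Take $t=c''/\sigma$ with $c''$ small. For large $n$ we have $\gamma_f(\U_{1/3})\ge\Phi(t)$ and $A\le t$, so that $\Delta(t)\le2\tau t^2\le t/4$. As $f$ is convex, Theorem~\ref{thm:conc} applies. Since $\Delta(|z|+1)\lesssim\sigma(\sqrt M+z^2)$ and the exponential terms are $o(n^{-1/2})$, the estimates \eqref{eq:rates} follow from that theorem and \eqref{eq:TV}.
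\end{proof}

\appendix

\section{Proofs for the general setting}\label{app:general}

We keep the notation $\mu,\nu,\xi$ of Section~\ref{sec:proof}.

\subsection{Proof of Corollary~\ref{cor:main}}

We construct an explicit distribution function that lies below $F_a$. Let $a=\sqrt{\pe(N)}+2$ and $\lambda=1-\omega$, and put
\[
z_0=\tau\rr^2/2=\rr-A,\qquad b=a+z_0+1=\rr-1/\lambda.
\]
Writing $u=(|z|-z_0)_+$, define
\[
S(z)=H\bigl(a+z_0+\sqrt{1+u^2}\bigr)+\tau b/\lambda,\qquad T(z)=z-S(z).
\]
The function $S$ is even and convex, with a locally Lipschitz derivative. Using $H(s)\le\tau s^2/2$, $H'(s)\le\min(\tau s,\omega)$ and $H''\le\tau$, we obtain
\begin{equation}\label{eq:S}
S(z)\le\frac\tau2(b+u)^2+\frac{\tau b}\lambda\le\frac\tau2(\rr+u)^2=\Delta(z),\qquad|S'(z)|\le\min\bigl(\omega,\tau(\rr+u)\bigr),
\end{equation}
and, almost everywhere,
\[
0\le S''(z)\le\frac{\tau u^2}{1+u^2}+\frac{\tau(a+z_0+\sqrt{1+u^2})}{(1+u^2)^{3/2}}\le\tau b.
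\]
Hence $T$ is an increasing bijection of $\R$, with $T'\ge\lambda$. On $[-z_0,z_0]$, $S$ equals a constant $S_0\in(0,z_0]$. Thus $T\ge0$ on $[z_0,\infty)$ and $T<0$ on $(-\infty,-z_0]$, which shows that $TS'\ge0$ everywhere.

Let $\tilde\mu$ be the law with distribution function $\Phi\circ T$. Its density is $e^{\tilde J}\varphi$, where $\tilde J=(z^2-T^2)/2+\log T'$. The function $\tilde J$ is locally Lipschitz, and almost everywhere
\[
\tilde J'=S+TS'-\frac{S''}{1-S'}\ge S-\frac{\tau b}\lambda\ge H(a+|z|)=J_a'.
\]
So $\tilde J-J_a$ is nondecreasing. The argument in \eqref{eq:NP}, with $(J_a,\tilde J)$ in place of $(Q,J_a)$, gives $F_a\ge\Phi\circ T$. By Theorem~\ref{thm:main},
\begin{equation}\label{eq:sandwich}
\Phi(z-S(z))\le\mu(E)\le\Phi(z+S(z))\qquad\text{whenever }\nu(E)=\Phi(z).
\end{equation}
This and \eqref{eq:S} prove \eqref{eq:probit}.

\paragraph{Total variation.}
By \eqref{eq:sandwich}, $\TV(\mu,\nu)\le\sup_z[\Phi(z)-\Phi(T(z))]$. The derivative of the bracket is $(1-e^{\tilde J})\varphi$. Since $\tilde J$ is increasing and $\tilde J(S_0/2)=0$, the supremum equals $2\Phi(S_0/2)-1\le2\Phi(z_0/2)-1$. Conditioning a measure on $\U$ moves it in TV by the mass of $\U^c$, so \eqref{eq:TV} follows from the triangle inequality.

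\paragraph{Kullback--Leibler divergences.}
Now let $\omega\le1/2$, and write $\tilde\nu=\mathcal N(0,1)$. If $\nu(E)=\tilde\nu((z,\infty))$, then \eqref{eq:sandwich} gives $\mu(E)\le\tilde\mu((z,\infty))$. Hence, for every $c\ge0$,
\[
\int\Bigl(\frac{d\mu}{d\nu}-c\Bigr)_+d\nu=\sup_E\,[\mu(E)-c\,\nu(E)]\le\int\Bigl(\frac{d\tilde\mu}{d\tilde\nu}-c\Bigr)_+d\tilde\nu.
\]
Both density ratios have mean one, so they are in convex order. Applying this to $-\log x$ and $x\log x$, it suffices to bound the two divergences between $\tilde\mu$ and $\tilde\nu$.

Let $Y=T^{-1}(Z)$, so that $Y\sim\tilde\mu$ and $Y-Z=S(Y)$. Gaussian integration by parts gives
\begin{align*}
\KL(\tilde\nu\|\tilde\mu)&=-\E\tilde J(Z)=\E\Bigl[\tfrac12S(Z)^2-S'(Z)-\log(1-S'(Z))\Bigr],\\
\KL(\tilde\mu\|\tilde\nu)&=\E\tilde J(Y)=\E\Bigl[\tfrac12S(Y)^2+\frac{S'(Y)}{1-S'(Y)}+\log(1-S'(Y))\Bigr].
\end{align*}
Since $|S'|\le1/2$, each integrand is at most $S^2/2+2(S')^2$. The map $T^{-1}$ is $2$-Lipschitz and $T^{-1}(0)=S_0\le z_0$, so $(|Y|-z_0)_+\le2|Z|$. Put $V=\rr+2|Z|$, and note that $\|V\|_{L^4}\le\rr+3$. By \eqref{eq:S}, both divergences are at most
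\[
\frac{\tau^2}8\,\E[V^4+16V^2]\le\frac{\tau^2}8\bigl((\rr+3)^2+8\bigr)^2\le\frac{\tau^2}8(\rr+4)^4.
\]

\paragraph{R\'enyi divergences.}
We use Herbst's argument. For $1\le s\le q$, let $\Psi(s)=\log\int e^{s\xi}d\nu$ and $d\mu_s=e^{s\xi-\Psi(s)}d\nu$. By Lemma~\ref{lem:key}, $\Psi$ is finite on $(0,1/\omega)$. The function $s\xi$ satisfies the gradient bound with parameters $(s\tau,s\omega)$, and no other property of $\xi$ was used above. Therefore
\[
s^2\frac d{ds}\frac{\Psi(s)}s=\KL(\mu_s\|\nu)\le\frac{s^2\tau^2}8(\rr_q+4)^4.
\]
Dividing by $s^2$ and integrating over $[1,q]$ bounds $\Ren_q(\mu\|\nu)=\frac q{q-1}\bigl(\Psi(q)/q-\Psi(1)\bigr)$ as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:conc}}

We use the dilation inequality of Lov\'asz and Simonovits~\cite{LS}, in the form given by Gu\'edon~\cite{Gue}. If $\pi$ is a log-concave probability measure, $V$ is a convex set symmetric about the origin, and $s\ge1$, then $\pi((sV)^c)\le\pi(V^c)^{(s+1)/2}$. With $s=3$ and $\vartheta=\pi_f(\U_{1/3}^c)<1$, this gives $\pi_f(\U^c)\le\vartheta^2$.

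The set $\U_{1/3}$ contains a set of $\nu$-measure $\Phi(t)$. By \eqref{eq:probit} and $\Delta(t)\le t/4$,
\[
\Phi(3t/4)\le\mu(\U_{1/3})\le\frac{1-\vartheta}{1-\vartheta^2}=\frac1{1+\vartheta}.
\]
Thus $\vartheta\le2\Phi(-3t/4)\le e^{-9t^2/32}$, and $\pi_f(\U^c)\le e^{-t^2/2}$. Also $\gamma_f(\U^c)\le\Phi(-t)\le e^{-t^2/2}$.

Let $\eta=\sqrt{2\pi}\,e^{-7t^2/32}\le3e^{-t^2/5}\le1/8$. On $[-3t/4,3t/4]$ we have $\varphi\ge e^{-t^2/2}/\eta$. Consequently, if $|y|\le3t/4-\eta$ and $|\Phi(y')-\Phi(y)|\le e^{-t^2/2}$, then $|y'-y|\le\eta$.

Now let $\gamma_f(E)=\Phi(z)$ with $|z|\le t/4$. Write $\nu(E)=\Phi(z')$, $\mu(E)=\Phi(w')$ and $\pi_f(E)=\Phi(w)$. The preceding observation gives $|z'-z|\le\eta$. By \eqref{eq:probit}, $|w'-z'|\le\Delta(|z|+1)\le t/4$, so $|w'|\le t/2+\eta\le3t/4-\eta$. A second use of the observation gives $|w-w'|\le\eta$. Adding the three estimates completes the proof.\qed

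\subsection{Sharpness}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For $d>a^2$, write $x=(x_1,y)\in\R\times\R^d$. Put $\eta=a/\sqrt d$ and $c=\sqrt{1-\eta^2}$, and let $\bar H(s)=\int_0^sH$. Define
\[
N(x)=c|x_1|+\eta\|y\|,\qquad\xi(x)=\sign(x_1)\bigl[\bar H(N(x))-\bar H(\eta\|y\|)\bigr],\qquad f(x)=\|x\|^2/2-\xi(x).
\]
Then $N(x)\le\|x\|$ and $\pe(N)\le(1+a)^2=\bar\pe$. The function $\xi$ is locally Lipschitz, with $|\xi|\le\min(\omega N^2/2,\tau N^3/6)$. So $f$ has its unique minimum at $0$, with $\DG=I_{d+1}$. Almost everywhere, $\partial_1\xi=cH(N)$ and $\|\nabla_y\xi\|\le\eta H(N)$, which gives \eqref{eq:grad}.

As $d\to\infty$, we have $c\to1$, and $\eta\|y\|\to a$ in $\gamma_f$-probability. Hence $\xi(x)-J_a(x_1)\to0$ in probability. Since $\gamma_f(N>\sqrt{\bar\pe}+s)\le e^{-s^2/2}$, the variables $e^\xi\le e^{\omega N^2/2}$ are bounded in $L^q(\gamma_f)$ for $1<q<1/\omega$, uniformly in $d$. We may therefore pass to the limit in the numerator and denominator of $\pi_f(x_1\le z)$, and the limit is $F_a(z)$.
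\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:KSsharp}]
Write $\pe=\pe(\D)$ and $\tau=\kappa/\pe$. Choose coordinates $x$ in which $\gamma_f$ is standard Gaussian and $\|\D(\theta-\map)\|^2=\sum_ib_ix_i^2$, where $1=b_1\ge b_2\ge\dots>0$ and $\sum_ib_i=\pe$. Let $y_i=\sqrt{b_i}\,x_i$ and $y=(y_1,y_\perp)$. Fix a smooth function $\chi$ equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$, and set
\[
\xi=\chi\bigl(\|y\|^2/\pe\bigr)\,\frac\tau6\bigl(3y_1\|y_\perp\|^2-y_1^3\bigr),\qquad f=\|x\|^2/2-\xi.
\]
On $\U$, the Hessian of $\xi$ in the variable $y$ is
\[
\tau\begin{pmatrix}-y_1&y_\perp^\top\\ y_\perp&y_1I\end{pmatrix},
\]
whose eigenvalues are $\pm\tau\|y\|$ and $\tau y_1$. Thus $\tau_3(\U,\D)=\tau$ and $\omega_3(\U,\D)=2\tau\sqrt{\pe}\to0$.

On the whole space, $\|\nabla^2_x\xi\|=O(\tau\sqrt{\pe})$ and $\|\nabla_x\xi\|=O(\kappa)$. So $f$ is eventually strongly convex. Since $\xi$ is odd and uniformly Lipschitz, each of its exponential moments under $\gamma_f$ stays bounded. The variable $\|y_\perp\|^2$ has mean $\pe-1$ and variance at most $2\pe$. Hence $\gamma_f(\U^c)\to0$, and $\xi-\kappa x_1/2\to0$ in probability. By uniform integrability, $\pi_f(\U^c)\to0$, and all the stated divergences converge to those between $\mathcal N(\kappa/2,1)$ and $\mathcal N(0,1)$.
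\end{proof}

\section{Proofs for the inverse problem}\label{app:inv}

We work in the setting of Theorem~\ref{thm:lower}, and keep the notation $\sigma,v_j,\U$ of Section~\ref{sec:choice}. Put $\eps=M/\sqrt n$, which tends to zero because $\gamma>0$. In the coordinates $x=\DG(\theta-\map)$, the LA is standard Gaussian and $d\pi_f/d\gamma_f\propto e^{-\varrho}$, where
\[
\varrho(x)=\sum_jw_j\bigl(e^{t_j}-1-t_j-t_j^2/2\bigr),\qquad t_j=\langle v_j,x\rangle.
\]
Expectations of functions of $x$ are taken under $\gamma_f$.

\subsection{Posterior probabilities of half-spaces}

For $u$ with $\|\DG u\|=1$, put $a_j=R_j^\top u$ and $s_j^2=\|v_j\|^2-a_j^2\ge0$, and define
\[
c_1(u)=\sum_jw_j\bigl(e^{s_j^2/2}-1\bigr)a_j,\qquad c_3(u)=\frac16\sum_jw_ja_j^3.
\]
We have $\sum_jw_ja_j^2\le1$, and $|a_j|,s_j\lesssim\sigma$ by \eqref{eq:lev}. In particular, $|c_1(u)|\lesssim\sigma^2\sqrt n=\eps$.

\begin{lemma}\label{lem:half}
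Let $z\ge0$ and $\zeta=1+z\le1/\sigma$, and let $E=\{x:\langle\DG u,x\rangle\le-z\}$. Then
\[
\log\frac{\pi_f(E)}{\gamma_f(E)}\ge c_1(u)\,\E[Z\mid Z\ge z]+c_3(u)\,\E[Z^3\mid Z\ge z]-C(\sigma^2\zeta^4+\eps^2).
\]
\end{lemma}

\begin{proof}
Since $\KL(\gamma_f\|\pi_f)=\E\varrho+\log\E e^{-\varrho}$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\log\frac{\pi_f(E)}{\gamma_f(E)}\ge\E\varrho-\E[\varrho\mid E]-\KL(\gamma_f\|\pi_f).
\end{equation}
For the last term, write
\[
\KL(\gamma_f\|\pi_f)=\KL(\gamma_f|_\U\,\|\,\pi_f|_\U)+\E\varrho-\E[\varrho\mid\U]+\log\frac{\gamma_f(\U)}{\pi_f(\U)}.
\]
By \eqref{eq:div}, the first term is $O(\sigma^2M)=O(\eps^2)$. Both tails of $\U$ are at most $e^{-c/\sigma^2}$, and $\|\varrho\|_{L^2(\gamma_f)}\lesssim n$. By Cauchy--Schwarz, the other terms sum to $O(ne^{-c'/\sigma^2})$. Hence $\KL(\gamma_f\|\pi_f)\lesssim\eps^2$.

Given $\langle\DG u,x\rangle=y$, the variable $t_j$ is $\mathcal N(a_jy,s_j^2)$. So, up to a constant independent of $y$, the conditional mean of $\varrho$ is
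\begin{multline*}
\sum_jw_j\Bigl[(e^{s_j^2/2}-1)(e^{a_jy}-1)+e^{a_jy}-1-a_jy-\tfrac12a_j^2y^2\Bigr]\\
=c_1(u)y+c_3(u)y^3+O\bigl(\sigma^2(y^2+y^4)e^{C\sigma|y|}\bigr).
\end{multline*}
Given $Z\ge z$, the overshoot $Z-z$ is stochastically smaller than $|Z|$. The remainder therefore has mean $O(\sigma^2\zeta^4)$, both unconditionally and given $E$. The two odd terms have unconditional mean zero. Substituting into \eqref{eq:jensen} proves the lemma.
\end{proof}

\subsection{Directions with large skewness}

Let $\mathcal L$ be the span of the first $M$ coordinate vectors. For $u\in\mathcal L$ and $g=\calR q_u$, we have $\|g\|_{L^2}^2\asymp\sum_kk^{-2}u_k^2$. Thus $\|u\|\lesssim M\|g\|_{L^2}$, and $\|Gu\|^2\lesssim n\|g\|_{L^2}^2$ because $M^{2+2\gamma}\le n$. Since $M/n\to0$, Lemma~\ref{lem:volterra} gives
\begin{equation}\label{eq:low}
\|\DG u\|^2\asymp\|Ru\|^2\asymp n\|\calR q_u\|_{L^2}^2,\qquad u\in\mathcal L.
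\end{equation}

\begin{lemma}\label{lem:dir1}
There is $u_0$ with $\|\DG u_0\|=1$ such that $c_1(u_0)\ge0$, $c_3(u_0)\gtrsim n^{-1/2}$ and $c_1(u_0)+c_3(u_0)\gtrsim\eps$.
\end{lemma}
\begin{proof}
The integral kernel of $\calR$ is positive below the diagonal, so the kernel of $\calR\calR^\top$ is continuous and positive on $(0,1]^2$. By the Perron--Jentzsch theorem, its top eigenfunction $\psi_1$ has a strict constant sign on $(0,1]$. Let $u_0$ be the normalized first coordinate vector, with the sign that makes $\calR q_{u_0}\ge0$. By \eqref{eq:low}, $a_j\asymp|\psi_1(j/n)|/\sqrt n$. The first two claims follow, and
\[
c_1(u_0)+c_3(u_0)\ge\frac16\sum_jw_j\|v_j\|^2a_j.
\]
By \eqref{eq:low}, the quadratic form of $\sum_jw_jv_jv_j^\top$ is at least $c\|x\|^2$ on the $M$-dimensional space $\DG\mathcal L$. Taking the trace gives $\sum_jw_j\|v_j\|^2\gtrsim M$. By \eqref{eq:lev}, the indices $j\le\delta n$ contribute at most half of this sum if the constant $\delta$ is small. For the other indices, $a_j\gtrsim n^{-1/2}$ by continuity of $\psi_1$. This proves the last claim.
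\end{proof}

\begin{lemma}\label{lem:dir2}
There are vectors $u_1,\dots,u_{M'}$, with $M'\asymp M$, such that for all $i$ and all $b\in\R^{M'}$,
\[
\sum_jw_j(R_j^\top u_i)^3\gtrsim\sigma,\qquad\Bigl\|\DG\sum_ib_iu_i\Bigr\|\lesssim\|b\|.
\]
\end{lemma}
\begin{proof}
Let $K\ge4$ be a large constant. Until it is fixed, no other constant depends on it. If $M<K$, take $M'=1$ and $u_1=u_0$.

Otherwise let $\ell=K/M$ and $M'=\lfloor1/\ell\rfloor$. Let $\eta_i$ be the tent function of height one supported on $[(i-1)\ell,i\ell]$. Then $\eta_i=\calR q_i$, where $q_i=\mathsf a\eta_i'+\mathsf b\eta_i$ satisfies $\|q_i\|_{L^2}\lesssim\ell^{-1/2}$. Let $\tilde u_i\in\mathcal L$ consist of the first $M$ coefficients of $q_i$. The function $g_i=\calR q_{\tilde u_i}$ is the orthogonal projection of $\eta_i$ onto the span of $\psi_1,\dots,\psi_M$. The error $d_i=\eta_i-g_i=\calR(q_i-q_{\tilde u_i})$ vanishes at $0$ and satisfies
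\[
\|d_i\|_{L^2}\lesssim\frac{\ell^{-1/2}}M=\frac{\sqrt\ell}K,\qquad\|d_i'\|_{L^2}\lesssim\ell^{-1/2},\qquad\|d_i\|_\infty^2\le2\|d_i\|_{L^2}\|d_i'\|_{L^2}\lesssim\frac1K.
\]
Since $n\ell\ge K$, inequality \eqref{eq:disc} gives $\sum_jd_i(j/n)^2\lesssim n\ell/K^2$. Also $\sum_j\eta_i(j/n)^3\gtrsim n\ell$. For $x\ge0$ and $y\in\R$ we have $(x-y)^3\ge x^3/8-2|y|^3$. Therefore
\[
\sum_jw_j\,g_i(j/n)^3\ge n\ell\,(c-CK^{-5/2}).
\]
Fix $K$ so that the bracket is at least $c/2$, and set $u_i=\tilde u_i/\sqrt{n\ell}$. The first claim follows because $(n\ell)^{-1/2}\asymp\sigma$. For the second, \eqref{eq:low} and the disjointness of the supports give
\[
\Bigl\|\DG\sum_ib_iu_i\Bigr\|^2\lesssim\frac1\ell\Bigl\|\sum_ib_ig_i\Bigr\|_{L^2}^2\le\frac1\ell\Bigl\|\sum_ib_i\eta_i\Bigr\|_{L^2}^2\le\|b\|^2.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:rare}}

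\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:volterra}. For the lower bounds, let $z\ge0$ and $\zeta=1+z$, so that $\E[Z^k\mid Z\ge z]\asymp\zeta^k$ for $k=1,3$. Apply Lemma~\ref{lem:half} to $u_0$ and to $u_1/\|\DG u_1\|$. Apart from the remainder $C(\sigma^2\zeta^4+\eps^2)$, the two lower bounds are
\[
c\,\eps\zeta\qquad\text{and}\qquad c\,\sigma\zeta^3-C\eps\zeta.
\]
The larger of these is at least $c'(\eps\zeta+\sigma\zeta^3)$. The remainder is at most half of this when $\sigma\zeta$ and $\eps$ are small enough. So, for large $n$ and $0\le z\le c/\sigma$, there is a half-space $E$ with $\gamma_f(E)=\Phi(-z)$ and
\begin{equation}\label{eq:ratio}
\log\frac{\pi_f(E)}{\gamma_f(E)}\gtrsim\eps\zeta+\sigma\zeta^3.
\end{equation}
Taking $z=0$ gives $\TV(\pi_f,\gamma_f)\gtrsim\eps$. In general, write $\pi_f(E)=\Phi(w)$. By concavity of $\log\Phi$, the left side of \eqref{eq:ratio} is at most $(w+z)\zeta$. Hence $\Err(\pi_f,\gamma_f;\pm z)\gtrsim\eps+\sigma z^2$, which is the second lower bound.

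It remains to prove \eqref{eq:noD}. Letting $\theta\to\map$ along the direction $u_i$ in the definition of $\tau_3$ gives
\[
\tau_3(\U,\D)\ge\frac{\langle\nabla^3f(\map),u_i^{\otimes3}\rangle}{\|\D u_i\|^3}=\frac{\sum_jw_j(R_j^\top u_i)^3}{\|\D u_i\|^3}\gtrsim\frac\sigma{\|\D u_i\|^2}.
\]
The last step uses $\|\D u_i\|\le\|\DG u_i\|\lesssim1$. By Lemma~\ref{lem:dir2}, $\sum_i\DG u_iu_i^\top\DG\preceq CI_p$, and so $\sum_i\|\D u_i\|^2\lesssim\Tr(\DG^{-2}\D^2)=\pe(\D)$. Some $i$ therefore has $\|\D u_i\|^2\lesssim\pe(\D)/M$. For this $i$, the display gives $\tau_3(\U,\D)\pe(\D)\gtrsim\sigma M=M^{3/2}/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rare}]
Let $L^*=\min(\eps^{-2},\sigma^{-2/3})$, and suppose first that $L=o(L^*)$. Then $\eps\to0$, so the TV bound handles events with $\gamma_f(E)\ge1/2$. Any other event with $\gamma_f(E)\ge e^{-L}$ has $|z|\le\sqrt{2L}$, which lies in the range of \eqref{eq:rates} for large $n$. By \eqref{eq:rates} and \eqref{eq:logPhi}, its log ratio is $O(\eps\sqrt L+\sigma L^{3/2})=o(1)$. This argument uses only Theorem~\ref{thm:upper}.

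Conversely, suppose $L\gtrsim L^*$ along a subsequence. Since $L^*\to\infty$, we can choose $z\asymp\sqrt{L^*}$ with $\Phi(-z)\ge e^{-L}$. Then $z\lesssim\sigma^{-1/3}$, so \eqref{eq:ratio} applies, and its right side is bounded away from zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BL} D. Bakry and M. Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 1996.

\bibitem{Bob} S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Ann. Probab.} 25, 1997.

\bibitem{Caf} L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.

\bibitem{DRS} J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. Ser. B} 84, 2022.

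\bibitem{Ehr} A. Ehrhard. In\'egalit\'es isop\'erim\'etriques et int\'egrales de Dirichlet gaussiennes. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 17, 1984.

\bibitem{GLL} S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. arXiv:2203.00263, 2022.

\bibitem{Gue} O. Gu\'edon. Kahane--Khinchine type inequalities for negative exponent. \emph{Mathematika} 46, 1999.

\bibitem{HK} T. Helin and R. Kretschmann. Non-asymptotic error estimates for the Laplace approximation in Bayesian inverse problems. \emph{Numer. Math.} 150, 2022.

\bibitem{KGB} M. J. Kasprzak, R. Giordano and T. Broderick. How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences. arXiv:2209.14992.

\bibitem{KK26} Alexander Katsevich and Anya Katsevich. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151, 2026.

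\bibitem{Kskew} Anya Katsevich. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment. arXiv:2306.07262, 2023.

\bibitem{Kbvm} Anya Katsevich. Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound. \emph{Inf. Inference}, 2025.

\bibitem{KK25} Anya Katsevich and Alexander Katsevich. Asymptotic analysis of rare events in high dimensions. arXiv:2511.13559, 2025.

\bibitem{KS} Anya Katsevich and V. Spokoiny. A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems. arXiv:2509.07952, 2025.

\bibitem{LS} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 1993.

\bibitem{Mil} V. D. Milman. New proof of the theorem of A. Dvoretzky on intersections of convex bodies. \emph{Funct. Anal. Appl.} 5, 1971.

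\bibitem{PK} A. Peiretti and M. J. Kasprzak. High-dimensional skew-symmetric Laplace approximations: sharper error bounds and a hyperbolic refinement. arXiv:2612.12017, 2026.

\bibitem{Pitt} M. K. Pitt. Autoregressive proposals based upon Laplace approximations. arXiv:2612.17215, 2026.

\bibitem{Sp} V. Spokoiny. Dimension free nonasymptotic bounds on the accuracy of high-dimensional Laplace approximation. \emph{SIAM/ASA J. Uncertain. Quantif.} 11, 2023.

\end{thebibliography}

\end{document}
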